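# How small the doubling parameter can be for diagonally dominant complex nonsymmetric algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structure-preserving doubling algorithm (SDA) for complex nonsymmetric algebraic Riccati equations (NAREs) whose $\omega$-comparison matrix has positive row sums. The known thresholds for its parameter $t$ blow up when the diagonal has large imaginary parts or the margin of diagonal dominance is small. Let $q$ be the largest off-diagonal absolute row sum. We prove that there is an absolute constant $c_0$ such that, for $t\ge c_0q$, SDA is well defined and quadratically convergent, and all its iterates have maximum norm at most $1+c_0q/t$. This holds whatever the dimension, the diagonal and the margin. Examples show that both the threshold and the excess $q/t$ are of optimal order for such a uniform bound. If the iterates must have norm at most exactly $1$, the blow-up of the threshold is unavoidable. We also determine the worst-case number of doubling steps up to an additive constant, for small margins and tolerances. The constant $c_0$ is not computed.

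**Keywords:** complex nonsymmetric algebraic Riccati equation; comparison matrix; doubling algorithm; parameter selection; maximum norm; lower bounds.

## 1. Introduction

We consider the complex NARE
$$XCX-XD-AX+B=0, \tag{1.1}$$
with $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{m\times n}$, $C\in\mathbb C^{n\times m}$, $D\in\mathbb C^{n\times n}$, together with its dual $YBY-YA-DY+C=0$. Put
$$H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad Q=JH .$$

We write $\mathrm j$ for the imaginary unit, $\mathbf 1$ for the vector of ones and $e_l$ for a coordinate vector. The symbol $\|\cdot\|$ is the maximum norm or its induced matrix norm. The symbol $\|\cdot\|_1$ is the sum of the moduli of a row or column vector, or the column-sum norm of a matrix. Scalars added to matrices stand for multiples of $I$. Let
$$q_i=\sum_{l\ne i}|[Q]_{il}|,\qquad q=\max_i q_i .$$

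**Definition 1.1** (Dong, Li & Liu, 2018). For $\omega\in[0,1]$, the $\omega$-comparison matrix $Q_\omega$ has diagonal entries $\omega\operatorname{Re}[Q]_{ii}+(1-\omega)\operatorname{Im}[Q]_{ii}$ and off-diagonal entries $-|[Q]_{il}|$. The NARE is in class $\mathbb H^\omega$ if $Q_\omega$ is a nonsingular M-matrix.

Like those authors, we assume $Q_\omega\mathbf 1>0$. Let $\varpi=\omega^2+(1-\omega)^2\le1$. Multiplying the coefficients and the doubling parameter by $(\omega-\mathrm j(1-\omega))/\sqrt\varpi$ changes neither the solutions nor the iterates. The real parts of the diagonal entries become $[Q_\omega]_{ii}/\sqrt\varpi$. It therefore suffices to treat the case
$$[Q]_{ii}=a_i+\mathrm jb_i,\qquad \delta:=\min_i(a_i-q_i)>0, \tag{1.2}$$
which we assume throughout. We call $\delta$ the margin.

Under (1.2), the NARE and its dual have unique *extremal* solutions $\Phi$ and $\Psi$. These are the solutions for which $R=D-C\Phi$ and $S=A-B\Psi$ have all their eigenvalues in the open right half-plane (Liu & Xue, 2012; Dong, Li & Liu, 2018, Theorem 3.1).

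For $t>0$ let $f(\lambda)=(t-\lambda)/(t+\lambda)$. SDA (Guo, Lin & Xu, 2006) generates
$$W_k=\begin{pmatrix}E_k&G_k\\H_k&F_k\end{pmatrix},\qquad W_0=f(Q),$$
by
$$\begin{aligned}E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\ F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.\end{aligned}\tag{1.3}$$
Our $E_0$ and $F_0$ have the opposite of the usual signs, which affects no later iterate. Other Möbius transformations give the two-parameter algorithm ADDA (Wang, Wang & Li, 2012) and SDA-ss (Bini, Meini & Poloni, 2010).

Large parameters slow SDA down, so several authors have tried to lower them. Liu & Xue (2012) proved convergence for
$$t\ge\max_i\frac{a_i^2+b_i^2-q_i^2}{2(a_i-q_i)}. \tag{1.4}$$
Guo, Liu & Xue (2015) improved this to
$$t>\max_i\tau_i,\qquad \tau_i^2=q_i\Big(a_i+\frac{b_i^2}{a_i-q_i}\Big), \tag{1.5}$$
and introduced a preprocessing rotation. Dong, Li & Liu (2018) extended both to $\mathbb H^\omega$. In our normalization their threshold is (1.5) with the larger number $q_i/\sqrt\varpi$ in place of $q_i$. All these proofs majorize the iterates by those of an M-matrix equation. Huang *et al.* (2017) optimize the parameters over spectral regions, and Guo & Liang (2025) prove convergence for almost all shifts that separate the spectrum. These two results concern convergence rather than the size of the iterates.

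We ask how far (1.5) can be lowered while the iterates stay uniformly bounded. Let $\Gamma(\eta)$ be the supremum of $\|W_k\|$ over all $k,m,n$, all $Q$ satisfying (1.2), and all $t>0$ with $q\le\eta t$. A breakdown counts as the value $\infty$. We prove the following.

1. There is an absolute constant $c_0$ such that
$$1+\eta/3\le\Gamma(\eta)\le1+c_0\eta\qquad(0<\eta\le1/c_0).$$
Moreover, $\Gamma(\eta)\ge(1+\eta^2)^{1/4}$ for every $\eta>0$. So the threshold for a uniform bound has order exactly $q$ (Theorems 4.3 and 5.2).
2. For the bound $\|W_k\|\le1$, the exact row-by-row threshold is $q_i\big(1+b_i^2/(a_i^2-q_i^2)\big)^{1/2}$. Like (1.5), it blows up as $a_i\downarrow q_i$ when $q_ib_i\neq0$ (Theorem 5.1).
3. With $t=c_0\|Q\|$, the error is below a tolerance $\mathrm{tol}<1$ after
$$\log_2(\|Q\|/\delta)+\log_2\ln(4/\mathrm{tol})+O(1)$$
steps. On an example with small margin and tolerance, no complex parameters of ADDA save more than $O(1)$ steps. On the same example, SDA under (1.5) needs the coefficient $3/2$ in the first term (Theorems 4.3 and 5.3).

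The upper bound comes from a maximum principle for the trapezoidal rule. Its special case $J=I$ bounds all powers of $f(Q)$. For generators of contraction semigroups on general Banach spaces, Brenner & Thomée (1979) bound the $N$th power by $O(\sqrt N)$. Spijker (2017) obtains uniform bounds under a circle condition, but here a circle tangent to the imaginary axis at $0$ needs the radius in (1.4). Our kernel estimates and Example 5.2 adapt the Gaussian analysis of convolution powers in Thomée (1965). The view of doubling as the joining of two layers is classical (Redheffer, 1962).

Section 2 reduces the problem to bidiagonal matrices, and Section 3 estimates their Green's functions. Section 4 proves the upper bounds, Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminary knowledge

Let $\sigma_i=[J]_{ii}$. For $N\ge1$ consider the recurrence
$$t(x^{\nu+1}-x^\nu)+Hw^\nu=0,\qquad w^\nu:=x^\nu+x^{\nu+1},\qquad 0\le\nu<N. \tag{2.1}$$
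Its *input* $x^{\rm in}$ has $i$th entry $x_i^0$ if $\sigma_i=1$ and $x_i^N$ if $\sigma_i=-1$. The other end values form the *output* $x^{\rm out}$. These definitions make sense for any pattern of signs $\sigma_i$.

**Lemma 2.1.** *Suppose that, for every $N$, the only solution of (2.1) with zero input is zero. Then SDA is well defined, and $x^{\rm out}=W_kx^{\rm in}$ for $N=2^k$.*

*Proof.* For $N=1$, multiplication by $J$ turns (2.1) into $t(x^{\rm out}-x^{\rm in})+Q(x^{\rm out}+x^{\rm in})=0$. This is the claim for $k=0$.

Assume the claim for $N=2^k$, and split $x^\nu$ into blocks $u^\nu,v^\nu$. Two solutions of length $N$ join into one of length $2N$ exactly when
$$u^N=E_ku^0+G_kv^N,\qquad v^N=H_ku^N+F_kv^{2N}.$$
Uniqueness for length $2N$ makes $I-G_kH_k$ and $I-H_kG_k$ nonsingular. Eliminating $u^N$ and $v^N$ from $u^{2N}=E_ku^N+G_kv^{2N}$ and $v^0=H_ku^0+F_kv^N$ gives (1.3). ∎

A *chain* is a finite upper bidiagonal matrix $H$, indexed from $0$, with
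$$[H]_{ll}=\sigma_l+\mathrm jb_l,\qquad [H]_{l,l+1}=-\sigma_l,$$
where the signs $\sigma_l$ and the real numbers $b_l$ are arbitrary. For a chain, (2.1) is uniquely solvable for each input, starting from the last component.

**Lemma 2.2.** *Fix $t$, $N$ and $\Lambda$. Suppose that*
$$\max_\nu\|x^\nu\|\le\Lambda\|x^{\rm in}\| \tag{2.2}$$
*for all solutions of (2.1) and all chains. Then (2.2) also holds for $H=JQ$, for every sign pattern and every $Q$ satisfying (1.2) and $q<1$.*

*Proof.* Write $Q=\operatorname{diag}(d_i)-P$ with $d_i=\max(a_i,1)+\mathrm jb_i$. Then $\|P\|<1$, and row $i$ of (2.1) reads
$$\sigma_it(x_i^{\nu+1}-x_i^\nu)+d_iw_i^\nu=\sum_l[P]_{il}w_l^\nu .$$
Regard $x_i$ as a sequence in $\nu$. Solving this scalar recurrence gives
$$x_i=x_i^{\rm in}\varphi_i+\mathcal K_i\sum_l[P]_{il}x_l . \tag{2.3}$$
Here $\varphi_i$ is the homogeneous solution with input $1$, and $\mathcal K_iv$ is the solution with zero input and right-hand side $v^\nu+v^{\nu+1}$. Both depend only on $\sigma_i$ and $d_i$, and they are polynomials in $1/(t+d_i)$.

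For a chain, component $0$ is $\sum_lx_l^{\rm in}\mathcal K_0\cdots\mathcal K_{l-1}\varphi_l$. By hypothesis its entries are at most $\Lambda\|x^{\rm in}\|$ in modulus whenever all $\operatorname{Re}d_l=1$. By the maximum modulus principle in each $d_l$, the same is true whenever all $\operatorname{Re}d_l\ge1$.

Write $[P]_{il}=\pi_{il}\theta_{il}$, where $(\pi_{il})$ is stochastic and $|\theta_{il}|\le\|P\|$. Iterate (2.3) $L$ times, starting from an index $i_0$. This expresses $x_{i_0}$ as a convex combination, over paths $i_0,\dots,i_L$, of
$$\sum_{l<L}\theta_{i_0i_1}\cdots\theta_{i_{l-1}i_l}x_{i_l}^{\rm in}\,\mathcal K_{i_0}\cdots\mathcal K_{i_{l-1}}\varphi_{i_l}
+\theta_{i_0i_1}\cdots\theta_{i_{L-1}i_L}\,\mathcal K_{i_0}\cdots\mathcal K_{i_{L-1}}x_{i_L}.$$
The first sum is bounded by $\Lambda\|x^{\rm in}\|$, by the previous paragraph.

For the last term, put $[v]^2=\sum_\nu|v^\nu+v^{\nu+1}|^2$. Multiply the equation for $z=\mathcal K_iv$ by $\overline{z^\nu+z^{\nu+1}}$, sum over $\nu$, and take real parts. This gives
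$$t|z^{\rm out}|^2+\operatorname{Re}d_i\,[z]^2\le[v][z],$$
so $[\mathcal K_iv]\le[v]$. Since $\mathcal K_iv$ depends only on the sums $v^\nu+v^{\nu+1}$, the products of the $\mathcal K_i$ are bounded uniformly in $L$. The last term is therefore $O(\|P\|^L)$, and we let $L\to\infty$. ∎

## 3. Green's functions of chains with nearly constant imaginary parts

Fix $K>0$. In this section and in Lemma 4.1, $c$ denotes positive constants that depend only on $K$, and $t$ is assumed to exceed such a constant.

Let $M$ be a chain with indices $0,\dots,L$ and diagonal entries $\mu_l=\sigma_l+\mathrm j\beta_l$, where
$$\sum_l\beta_l^2\le K.$$
Put $\varrho=3+\sqrt K$. Then $\|M\|,\|M\|_1\le\varrho-1$ and $|\mu_l|\le\varrho-2$.

For any real $b$ set
$$\zeta=t+\mathrm jb,\qquad h=\frac{2t}{|\zeta|^2},\qquad \phi(\lambda)=\int_0^\lambda\frac{dz}{(1+z/\zeta)(1-z/\bar\zeta)} .$$
Comparing logarithmic derivatives gives
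$$f(\mathrm jb+\lambda)=(\bar\zeta/\zeta)\,e^{-h\phi(\lambda)}. \tag{3.1}$$
We join $\phi$ to the identity by putting
$$\psi(\lambda)=\phi(\lambda)-\lambda,\qquad \phi_\varepsilon(\lambda)=\lambda+\varepsilon\psi(\lambda),\qquad \Theta=\phi_\varepsilon(M),\qquad 0\le\varepsilon\le1 .$$
On the disc $|\lambda|\le2\varrho$ we have $|\psi'(\lambda)|\le c|\lambda|/t\le\min(|\lambda|,\frac12)$, uniformly in $b$. Also, $\phi_\varepsilon$ maps imaginary numbers to imaginary numbers. Integrating from $0$, and horizontally from the imaginary axis, we obtain on this disc
$$|\phi_\varepsilon(\lambda)-\lambda|\le\tfrac12|\lambda|,\qquad |\operatorname{Re}\phi_\varepsilon(\lambda)-\operatorname{Re}\lambda|\le|\operatorname{Re}\lambda|\min(|\lambda|,\tfrac12). \tag{3.2}$$
Cauchy's formula gives $\|\Theta\|\le c$.

Let $\Pi_\pm$ be the spectral projections of $M$ for the eigenvalues with real part $\pm1$. Define the upper triangular kernel
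$$\mathcal G(s)=e^{s\Theta}\Pi_+\quad(s<0),\qquad \mathcal G(s)=-e^{s\Theta}\Pi_-\quad(s>0).$$
By (3.2) it decays at $\pm\infty$, and $\mathcal G(0-)-\mathcal G(0+)=I$.

**Lemma 3.1.** *For $i\le l$, $\ell=l-i+1$ and $\gamma=0,1,2,3$,*
$$\int_{\mathbb R}\Big(1+\frac{|s|}{\ell}\Big)\big|[\mathcal G(s)\Theta^\gamma]_{il}\big|\,ds\le c\,\ell^{-\gamma/2}.$$

*Proof.* Take $s<0$; for $s>0$, reflect the contour in the imaginary axis. Up to sign, the entry equals
$$\frac1{2\pi\mathrm j}\oint\phi_\varepsilon(\lambda)^\gamma e^{s\phi_\varepsilon(\lambda)}\prod_{\iota=i}^l(\lambda-\mu_\iota)^{-1}d\lambda .$$
The contour is the rectangle with corners $\vartheta\pm\mathrm j\varrho$ and $\varrho\pm\mathrm j\varrho$, for any real $\vartheta$ with $|\vartheta|\le\frac12$.

If $|s|\ge8\ell$, choose $\vartheta=\frac12$. The entry is then at most $c2^\ell e^{-|s|/4}\le ce^{-|s|/8}$. This range contributes at most $ce^{-\ell}$.

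If $|s|<8\ell$, choose $\vartheta=\pm1/(2\sqrt\ell)$. On the three outer sides $|\lambda-\mu_\iota|\ge2$, so these sides contribute at most $c2^{-\ell}e^{6\sqrt\ell}\le ce^{-\ell/2}$ to the entry.

On the remaining side write $\lambda=\vartheta+\mathrm j\xi$. There
$$|\lambda-\mu_\iota|^{-1}\le(1-\sigma_\iota\vartheta)^{-1}\big(1+\tfrac49(\xi-\beta_\iota)^2\big)^{-1/2}
\le\exp\big(\sigma_\iota\vartheta+\vartheta^2-(\xi-\beta_\iota)^2/c\big).$$
Moreover $\sum_\iota(\xi-\beta_\iota)^2\ge\ell\xi^2/2-K$, and (3.2) gives $|e^{s\phi_\varepsilon(\lambda)}|\le\exp(s\vartheta+2+4\sqrt\ell|\xi|)$. With $\Sigma=\sum_{\iota=i}^l\sigma_\iota$, this side contributes at most
$$ce^{\vartheta(s+\Sigma)}\int_{\mathbb R}(\ell^{-1/2}+|\xi|)^\gamma e^{4\sqrt\ell|\xi|-\ell\xi^2/c}d\xi\le c\,\ell^{-(\gamma+1)/2}e^{\vartheta(s+\Sigma)} .$$
Give $\vartheta$ the sign opposite to that of $s+\Sigma$, and integrate over $|s|<8\ell$. ∎

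Now fix $T>0$, a point $s_0\in[0,T]$ and an index $i$. The *Green's function* is the row vector $y(s)$ with
$$y'=y\Theta\quad(s\ne s_0),\qquad y(s_0-)-y(s_0+)=e_i^{\mathsf T},$$
$$y_l(T+)=0\ \text{ if }\sigma_l=1,\qquad y_l(0-)=0\ \text{ if }\sigma_l=-1 .$$
It exists and is unique because $\Theta$ is triangular. Derivatives of $y$ are always taken away from $s_0$. Put
$$p_\varepsilon=\|y(0-)\|_1+\|y(T+)\|_1,\qquad r_\varepsilon=\int_0^T|y_L(s)|\,ds .$$
On $(0,T)$ we have
$$y(s)=e_i^{\mathsf T}\mathcal G(s-s_0)-y(0-)\mathcal G(s)+y(T+)\mathcal G(s-T). \tag{3.3}$$
Indeed, if the left side is extended by zero, both sides have the same jumps. Their difference is then a decaying solution of $y'=y\Theta$ on $\mathbb R$, and so it vanishes.

**Lemma 3.2.** *We have $p_0+r_0\le1$. If $i=0$, $\sum_l\beta_l=0$ and $V:=\sum_l\beta_l^2\ge400$, then $r_0\le\frac34$.*

*Proof.* Here $\Theta=M$. Let $k_l(s)=e^{-|s|+\mathrm j\beta_ls}$ for $\sigma_ls<0$, and $k_l(s)=0$ otherwise. Then $\|k_l\|_{L^1}=1$.

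For $l<i$ the component $y_l$ is zero. For $l\ge i$ it agrees on $(0,T)$, up to sign, with the convolution of $k_l$ and a source. The source is the unit mass at $s_0$ if $l=i$, and is $y_{l-1}$ restricted to $(0,T)$ if $l>i$. The part of this convolution outside $(0,T)$ has $L^1$ norm $|y_l(0-)|+|y_l(T+)|$. Hence
$$\|y_l\|_{L^1(0,T)}+|y_l(0-)|+|y_l(T+)|\le\|y_{l-1}\|_{L^1(0,T)},$$
with the right side replaced by $1$ for $l=i$. Summing over $l$ gives the first claim.

Next, $[\mathcal G]_{il}=\pm k_i*\cdots*k_l$. So (3.3) gives $r_0\le\|k\|_{L^1}+p_0$, where $k=k_0*\cdots*k_L$. By the first claim it suffices to prove $\|k\|_{L^1}\le\frac12$.

Put $\ell=L+1$, $\Sigma=\sum_l\sigma_l$ and $v_l=(\beta_l-\xi)^2$, so that $\sum_lv_l=V+\ell\xi^2$. The Fourier transform of $k$ is $U(\xi)=\prod_l(1+\mathrm j\sigma_l(\beta_l-\xi))^{-1}$. It satisfies
$$|U|^2\le\frac1{1+V+\ell\xi^2},\qquad |U'-\mathrm j\Sigma U|^2\le\ell|U|^2\sum_l\frac{v_l}{1+v_l}\le\frac{2\ell}{1+V+\ell\xi^2}.$$
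The last step uses
$$\Big(1+\sum_lv_l\Big)\sum_l\frac{v_l}{1+v_l}\le\sum_lv_l+2\sum_{\iota<l}v_\iota v_l\le2\prod_l(1+v_l).$$
Carlson's inequality states that $\|k\|_{L^1}^2\le2\pi\|k\|_{L^2}\|(s+\Sigma)k\|_{L^2}$. With Plancherel's theorem it gives
$$\|k\|_{L^1}^2\le\|U\|_{L^2}\|U'-\mathrm j\Sigma U\|_{L^2}\le\frac{\sqrt2\,\pi}{\sqrt{1+V}}<\frac14 .\qquad∎$$

The next lemma is the main step. A direct estimate of the quadratic term of $\psi$ would meet the divergent series $\sum\ell^{-1}$. We avoid this by interpolating between derivatives of order zero and three.

**Lemma 3.3.** *We have $p_1\le p_0+c/t$ and $r_1\le r_0+c/t$. For $\varepsilon=1$ and each $l$, we have $\int_0^T(|y_l|+|y_l'|)\,ds\le c$. The constants do not depend on $L$, $T$, $s_0$ or $b$.*

*Proof.* Let $g=g(\varepsilon)$ be the maximum of $1$ and of $p_\varepsilon+r_\varepsilon$ over all $i$ and $s_0$. This is a continuous function of $\varepsilon$, and $g(0)=1$ by Lemma 3.2.

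Consider the problem
$$u'=-\Theta u+e_L\theta(s)\quad\text{on }[0,T],$$
with $u_l(0)$ prescribed when $\sigma_l=1$ and $u_l(T)$ prescribed when $\sigma_l=-1$. Let the prescribed values and the measurable function $\theta$ be independent of $\varepsilon$ and of modulus at most $1$. Integrating $(yu)'$ gives
$$u_i(s_0)=y(0-)u(0)-y(T+)u(T)+\int_0^Ty_L\theta\,ds. \tag{3.4}$$
Only prescribed values occur on the right, so $\|u(s)\|\le g$. Applying the same identity to $\partial_\varepsilon u$ gives
$$\partial_\varepsilon u_i(s_0)=-\int_0^Ty\,\psi(M)\,u\,ds. \tag{3.5}$$

*Step 1: derivatives of $y$.* Let $d(s)$ be the distance from $s$ to $\{0,s_0,T\}$. The coefficients in (3.3) have total size at most $2g$. Hence Lemma 3.1 gives, for $\Delta\ge1$,
$$\int_0^T\|y'''\|_1\le cg,\qquad \int_{d(s)\ge\Delta}\|y'''\|_1\le cg\Delta^{-1/2},\qquad \int_0^Td(s)|y_L''|\le cg, \tag{3.6}$$
where the middle integral is also taken within $(0,T)$. The first two bounds use $\sum_\ell\ell^{-3/2}<\infty$ and $\sum_\ell\ell^{-3/2}\min(1,\ell/\Delta)\le c\Delta^{-1/2}$.

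*Step 2: the quadratic term.* We show that $z(s)=y''(s)u(s)$ satisfies
$$\int_0^T|z|\,ds\le cg^2. \tag{3.7}$$
We treat the interval $(0,s_0)$. The argument on $(s_0,T)$ is its mirror image, with the endpoint $T$ in place of $0$. If $s_0\le64$, the bound follows from $y(s)=y(0-)e^{s\Theta}$. So let $s_0>64$.

For $0\le v\le s<s_0$ put $Z(s,v)=y(s-v)u(s)$, where $y(0)$ means $y(0-)$. Then $\partial_sZ=y_L(s-v)\theta(s)$ and $Z(v,v)=y(0-)u(v)$. Therefore $|Z|\le g^2+g\le2g^2$.

We have $z(s)=\partial_v^2Z(s,0)$. Compare this with the second difference of $Z(s,\cdot)$ with step $\sqrt{s_0}$. For $s\in\mathcal I:=[s_0/2,3s_0/4]$ we get
$$|z(s)|\le\frac{8g^2}{s_0}+g\int_0^{2\sqrt{s_0}}\|y'''(s-v)\|_1\,dv .$$
Here $d(s-v)\ge s_0/4$. The second bound in (3.6) thus gives $\int_{\mathcal I}|z|\le cg^2$.

Finally, $z'=y_L''\theta$. For $s_1\in\mathcal I$,
$$\int_0^{s_0}|z(s)-z(s_1)|\,ds\le\int_0^{s_1}s|z'|\,ds+\int_{s_1}^{s_0}(s_0-s)|z'|\,ds\le3\int_0^{s_0}d(s)|y_L''|\,ds\le cg .$$
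Averaging over $s_1\in\mathcal I$ proves (3.7).

*Step 3: continuation in $\varepsilon$.* By (3.2), the quotient $\psi/\phi_\varepsilon^2$ is holomorphic and bounded by $c/t$ on $|\lambda|\le2\varrho$. Hence
$$\psi=c_*\phi_\varepsilon^2+\phi_\varepsilon^3\psi_1,$$
with a number $c_*$ and a holomorphic function $\psi_1$, both bounded by $c/t$. Cauchy's formula gives $\|\psi_1(M)\|\le c/t$. Thus $y\psi(M)u=c_*z+y'''\psi_1(M)u$, and (3.5)–(3.7) give
$$|\partial_\varepsilon u_i(s_0)|\le cg^2/t .$$

By (3.4), $p_\varepsilon+r_\varepsilon$ is the supremum of $|u_i(s_0)|$ over the admissible data. Therefore $g(\varepsilon)\le1+(c/t)\int_0^\varepsilon g^2$, which forces $g\le2$ for $t\ge2c$. It follows that $u_i(s_0)$ changes by at most $c/t$ between $\varepsilon=0$ and $\varepsilon=1$.

Taking $\theta=0$ gives the bound for $p_1$. Taking zero boundary data gives the bound for $r_1$. The last claim follows from (3.3), Lemma 3.1 and $g\le2$. ∎

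## 4. Apply SDA with a parameter of the order of the off-diagonal row sums

### 4.1 A maximum principle

Consider an arbitrary chain $H$, and let
$$V_L=\min_{b\in\mathbb R}\sum_{l\le L}(b_l-b)^2 .$$
This is nondecreasing in $L$, and $V_0=0$.

Suppose $V_L\le K$, and let $b$ be the mean of $b_0,\dots,b_L$. The leading block of $H$ is then $M+\mathrm jb$, with $M$ as in Section 3. For a grid index $\nu_0$ we use that section with $T=Nh$, $s_0=\nu_0h$ and $i=0$. Put $\kappa=|b_{L+1}-b|$, or $\kappa=\infty$ if $L$ is the last index.

**Lemma 4.1.** *There is a constant $\kappa_0$, depending only on $K$, with the following property. Let $x$ solve (2.1) for the chain with $\|x^{\rm in}\|\le1$. Suppose that $|x_l^\nu|\le\Lambda$ for all $\nu$ and all $l\ge1$, where $1\le\Lambda\le2$. Then*
$$|x_0^{\nu_0}|\le1+(\Lambda-1)\min(r_0,\kappa_0/\kappa)+c/t .$$

*Proof.* *Step 1: a discrete Green's formula.* Suppose that vectors $z^\nu\in\mathbb C^{L+1}$ satisfy
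$$t(z^{\nu+1}-z^\nu)+(M+\mathrm jb)(z^\nu+z^{\nu+1})=v\,w_l^\nu \tag{4.1}$$
for a fixed vector $v$ and an index $l>L$. Take $\varepsilon=1$. By (3.1),
$$z^{\nu+1}=(\bar\zeta/\zeta)e^{-h\Theta}z^\nu+(\zeta+M)^{-1}v\,w_l^\nu .$$
Multiply on the left by $(\zeta/\bar\zeta)^{\nu+1}y((\nu+1)h-)$ and sum over $\nu$. The sum telescopes apart from the jump of $y$, and we obtain
$$|z_0^{\nu_0}|\le p_1\|z^{\rm in}\|+\max_\nu|w_l^\nu|\sum_{\nu=1}^N|y(\nu h-)(\zeta+M)^{-1}v| .$$

We have $h\le2/t$ and $\|\zeta(\zeta+M)^{-1}v-v\|_1\le c\|v\|_1/t$. Compare the last sum with an integral, using the bound on $y_l$ and $y_l'$ in Lemma 3.3. The sum is at most
$$\frac{|\zeta|}{2t}\Big(\int_0^T|yv|\,ds+\frac ct\|v\|_1\Big).$$
Row $l$ of (2.1) reads $(t+[H]_{ll})w_l^\nu=2tx_l^\nu+\sigma_lw_{l+1}^\nu$, with the last term absent in the last row. Hence
$$|w_l^\nu|\le\frac{2t\Lambda(1+c/t)}{|t+\mathrm jb_l|}.$$
Since $|\zeta|/|t+\mathrm jb_l|\le1+|b_l-b|/t$, we conclude that
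$$|z_0^{\nu_0}|\le\Big(p_0+\frac ct\Big)\|z^{\rm in}\|+\Lambda\Big(1+\frac{|b_l-b|}t\Big)\Big(\int_0^T|yv|\,ds+\frac ct\|v\|_1\Big). \tag{4.2}$$
If the right side of (4.1) is zero, only the first term remains. This proves the lemma when $L$ is the last index, so we now assume that it is not.

*Step 2: a bound for small $\kappa$.* The first $L+1$ components of $x$ satisfy (4.1) with $l=L+1$ and $v=\sigma_Le_L$. Thus
$$|x_0^{\nu_0}|\le p_0+c/t+\Lambda(1+\kappa/t)(r_0+c/t). \tag{4.3}$$

*Step 3: a bound for large $\kappa$.* Suppose (4.1) holds with $|b_l-b|\ge2\varrho$. Put $\tilde v=(M+\mathrm jb-[H]_{ll})^{-1}v$. Then
$$\|\tilde v\|_1\le\frac{2\|v\|_1}{|b_l-b|}\le\tfrac12\|v\|_1 .$$
By row $l$ of (2.1), the vectors $z^\nu-\tilde vx_l^\nu$ satisfy (4.1) with $(l,v)$ replaced by $(l+1,-\sigma_l\tilde v)$. If $l$ is the last index, they satisfy it with zero right side.

If $\kappa\ge2\varrho$, start from the vectors of Step 2. Repeat this substitution until $|b_l-b|<2\varrho$ or the chain ends. In total $z$ changes by at most $8/\kappa$, and the final vector $v$ has $\|v\|_1\le2/\kappa$. So (4.2) gives
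$$|x_0^{\nu_0}|\le p_0+c/t+\kappa_0/\kappa\qquad(\kappa\ge2\varrho), \tag{4.4}$$
with a constant $\kappa_0\ge2\varrho$ that depends only on $K$.

*Step 4: combining the bounds.* Recall that $p_0+r_0\le1$. If $\kappa\ge t$ or $\kappa r_0\ge\kappa_0$, then (4.4) applies and gives $|x_0^{\nu_0}|\le1+c/t$. Otherwise $\kappa<t$ and $r_0<\kappa_0/\kappa$, and (4.3) gives $|x_0^{\nu_0}|\le1+(\Lambda-1)r_0+c/t$. ∎

**Theorem 4.2.** *There is an absolute constant $c_0\ge8$ with the following property. Let $Q$ satisfy (1.2), let $J$ have any sign pattern, and let $t>0$ satisfy $t\ge c_0q$. Then, for every $N$, every solution of (2.1) with $H=JQ$ satisfies*
$$\max_\nu\|x^\nu\|\le(1+c_0q/t)\,\|x^{\rm in}\| .$$

*Proof.* First consider a chain, with $x$ and $\Lambda$ as in Lemma 4.1. Let $L$ be the largest index with $V_L\le400$, and let $\kappa_*$ be the constant $\kappa_0$ for $K=400$.

If $\kappa\ge2\kappa_*$, the minimum in Lemma 4.1 is at most $\frac12$. Otherwise $L$ is not the last index, and
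$$400<V_{L+1}\le400+4\kappa_*^2 .$$
In that case apply the lemma with $L+1$ in place of $L$ and with $K=400+4\kappa_*^2$. By Lemma 3.2 the minimum is then at most $\frac34$.

Only two values of $K$ have been used. So there is an absolute constant $c_1\ge1$ such that, for $t\ge c_1$ and every $\nu_0$,
$$|x_0^{\nu_0}|\le1+\tfrac34(\Lambda-1)+c_1/t .$$
For $t\ge4c_1$ take $\Lambda=1+4c_1/t$. The right side then equals $\Lambda$. The components with $l\ge1$ solve (2.1) for a shorter chain, so induction on the length proves (2.2) for all chains.

For general $Q$ with $q>0$, divide $Q$ and $t$ by $2q$ and apply Lemma 2.2. This gives the theorem with $c_0=8c_1$. If $q=0$, the recurrence is diagonal, and the claim follows from $|f([Q]_{ii})|<1$. ∎

### 4.2 Convergence of SDA

**Theorem 4.3.** *Let $Q$ satisfy (1.2), and let $t>0$.*

1. *If $t\ge c_0q$, then SDA is well defined and $\|W_k\|\le1+c_0q/t$ for all $k$. The sequences $H_k$ and $G_k$ converge quadratically to $\Phi$ and $\Psi$.*
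2. *If $t\ge c_0\|Q\|$, then*
$$\|\Phi-H_k\|\le4e^{-2^k\delta/t},\qquad \|\Psi-G_k\|\le4e^{-2^k\delta/t}.$$

*Proof.* We treat $\Phi$; the dual equation is symmetric. Lemma 2.1 and Theorem 4.2 show that SDA is well defined and give the bound on $W_k$.

Since $H\binom I\Phi=\binom I\Phi R$, the columns of $\binom I\Phi f(R)^\nu$ solve (2.1). Lemma 2.1 therefore gives
$$\Phi-H_k=F_k\Phi f(R)^{2^k}. \tag{4.5}$$
The spectral radius of $f(R)$ is less than $1$ and $\|F_k\|\le2$, which proves part 1.

Apply Theorem 4.2 to the same solutions. Letting $N\to\infty$ and then $t\to\infty$ gives $\|\Phi\|\le1$. Consequently $R=D-C\Phi$ satisfies (1.2) with margin at least $\delta$ and off-diagonal row sums at most $q$. Moreover $\|R-\delta\|\le\|Q\|$.

For $|z|<1$ put
$$s=t\,\frac{1-z}{1+z},\qquad Y=\frac{1+z}{2t}(R-\delta),\qquad \mathcal F(z)=f(R-\delta+s)=(z-Y)(I+Y)^{-1}.$$
Since $\operatorname{Re}s>0$, Theorem 4.2 with $J=I$ gives $\|\mathcal F(z)^N\|\le2$ on the unit disc. Since $\|Y\|\le\frac18$, we have $\|\mathcal F(z)\|\le\frac37<|z|^{1/2}$ on $|z|=\frac14$. The three-circles theorem yields
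$$\|\mathcal F(z)^N\|\le2|z|^{N/2}\qquad(\tfrac14\le|z|<1).$$
The value $s=\delta$ corresponds to $z=(t-\delta)/(t+\delta)\in[\frac14,e^{-2\delta/t}]$. Thus $\|f(R)^N\|\le2e^{-N\delta/t}$, and part 2 follows from (4.5). ∎

**Remark 4.4.** No other choice of ADDA parameters can be made independent of the diagonal. ADDA replaces $f$ by $\varphi(\lambda)=(\lambda-\beta)/(\lambda+\alpha)$, with $\alpha+\beta\ne0$. Its convergence factor for a diagonal $2\times2$ matrix $Q$ is $|\varphi(D)/\varphi(-A)|$. If this is at most $1$ for all $D$ and $A$ in the right half-plane, then $|\varphi|$ is constant on the imaginary axis. This forces $\beta=\bar\alpha$, and ADDA is then SDA applied to $H+\mathrm j\operatorname{Im}\alpha$. For SDA-ss the map $\varphi$ is affine, so no parameter independent of the diagonal exists.

## 5. Examples and lower bounds

### 5.1 The size of the iterates

**Example 5.1.** Let $m=n=1$, $D=\epsilon>0$, $C=0$, $B=q$ and $A=d=a+\mathrm jb$, with $a>q>0$. The second row of $W_0$ has absolute sum
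$$\frac{|t-d|+2qt/(t+\epsilon)}{|t+d|}\ \longrightarrow\ \frac{|t-d|+2q}{|t+d|}\qquad(\epsilon\to0). \tag{5.1}$$

**Theorem 5.1.** *Let $Q$ satisfy (1.2), and put*
$$\tau_i^*=q_i\Big(1+\frac{b_i^2}{a_i^2-q_i^2}\Big)^{1/2}.$$
*If $t>0$ and $t\ge\max_i\tau_i^*$, then SDA is well defined and $\|W_k\|\le1$ for all $k$.*

*Conversely, suppose $0<t<\tau_i^*$. Then there is a $2\times2$ matrix satisfying (1.2), with the data $a_i,b_i,q_i$ in one row and no off-diagonal entry in the other, for which $\|W_0\|>1$.*

*Proof.* Put $d=[Q]_{ii}$. The inequality $|t+d|-|t-d|\ge2q_i$ says that $d$ lies on or inside the right branch of a hyperbola with foci $\pm t$. It is equivalent to $t\ge\tau_i^*$. The converse therefore follows from (5.1).

For the direct statement, take $N=1$ and a nonzero input. Row $i$ of (2.1) is
$$(t+d)x_i^{\rm out}=(t-d)x_i^{\rm in}-\sum_{l\ne i}[Q]_{il}w_l,\qquad w=2t(t+Q)^{-1}x^{\rm in}.$$
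Diagonal dominance gives $\|w\|<2\|x^{\rm in}\|$, and hence $\|W_0\|<1$. For general $N$, every entry that is not an input is the output of a single step. So the largest modulus is attained at an input, and Lemma 2.1 finishes the proof. ∎

For $q_i>0$, direct calculation gives $1\le\tau_i/\tau_i^*\le(1+a_i/q_i)^{1/2}$. When the margin of a row is small, (1.5) is thus within about $\sqrt2$ of the best threshold for the bound $1$. Theorem 4.3 shows that the situation changes completely for any fixed bound larger than $1$.

**Example 5.2.** Let $t=1$ and $\eta>0$. Let $D$ be upper bidiagonal of order $n$, with diagonal entries $\eta+\epsilon+\mathrm j$ and superdiagonal entries $-\eta$. Take $m=1$, $A=\eta$, $B=\frac\eta2e_1^{\mathsf T}$ and $C=0$. Then (1.2) holds, $q\le\eta$, and $E_k=f(D)^{2^k}$.

**Theorem 5.2.** *We have $\Gamma(\eta)\ge1+\eta/3$ for $0<\eta\le1$, and $\Gamma(\eta)\ge(1+\eta^2)^{1/4}$ for all $\eta>0$.*

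*Proof.* In Example 5.1 take $q=\eta t$ and $b=2t$, and let $a\downarrow q$. In the limit,
$$|t+d|-|t-d|=\frac{4tq}{|t+d|+|t-d|}\le q,\qquad |t+d|<3t .$$
So (5.1) is at least $1+\eta/3$.

In Example 5.2 put $N=2^k$. As $\epsilon\to0$, the first row of $E_k$ tends to the first $n$ Taylor coefficients $\gamma_l$ of $F(z)^N$, where $F(z)=f(\mathrm j+\eta(1-z))$. Letting $n\to\infty$ gives $\Gamma(\eta)\ge\sum_l|\gamma_l|$.

Formula (3.1) holds near $\lambda=0$ with $h=1$ and $\phi(\lambda)=\lambda+\mathrm j\lambda^2/2+O(\lambda^3)$. Therefore
$$F(e^{\mathrm j\theta})=F(1)\exp\big(\mathrm j\eta\theta-\tfrac12\varsigma\theta^2+O(\theta^3)\big),\qquad \varsigma=\eta(1-\mathrm j\eta).$$
Also $|F(1)|=1$, and $|F|<1$ elsewhere on the unit circle. Hence $|F(e^{\mathrm j\theta})|\le e^{-c_\eta\theta^2}$ on $[-\pi,\pi]$ for some $c_\eta>0$.

Fix a real $\xi$ and let $l=\lfloor N\eta+\xi\sqrt N\rfloor$. Rescale $\theta$ by $\sqrt N$ in the Fourier integral for $\gamma_l$. Dominated convergence gives
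$$\sqrt N|\gamma_l|\to\Big|\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm j\xi\theta-\varsigma\theta^2/2}d\theta\Big|=\frac{e^{-\xi^2\operatorname{Re}(1/\varsigma)/2}}{\sqrt{2\pi|\varsigma|}} .$$
By Fatou's lemma in $\xi$,
$$\liminf_{k\to\infty}\sum_l|\gamma_l|\ge(|\varsigma|/\operatorname{Re}\varsigma)^{1/2}=(1+\eta^2)^{1/4}.\qquad∎$$

### 5.2 The number of doubling steps

**Example 5.3.** For $0<\epsilon\le1/144$ let $m=n=4$ and
$$D_\pm=(\epsilon\pm\mathrm j)I_2+\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A=D=\operatorname{diag}(D_+,D_-),\qquad B=\frac\epsilon8\mathbf 1\mathbf 1^{\mathsf T},\qquad C=0 .$$
Then (1.2) holds with $\delta=\epsilon/2$, and $2\le\|Q\|\le4$.

**Theorem 5.3.** *For Example 5.3 the following hold.*

1. *For all complex parameters $\alpha,\beta$ for which ADDA is defined,*
$$\|\Phi-H_k\|\ge\tfrac\epsilon{12}(1-2\epsilon)^{2^k}.$$
2. *Multiply the equation by any unimodular number that preserves (1.2), and run SDA with a parameter satisfying (1.5). Then*
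$$\|\Phi-H_k\|\ge\tfrac\epsilon{12}(1-4\epsilon^{3/2})^{2^k}.$$

*Consequently, reaching an error $\mathrm{tol}\le\epsilon^2$ takes at least*
$$\log_2(1/\delta)+\log_2\ln(1/\mathrm{tol})-O(1)$$
*steps in case 1, and at least*
$$\tfrac32\log_2(1/\delta)+\log_2\ln(1/\mathrm{tol})-O(1)$$
*steps in case 2.*

*Proof.* Since $C=0$, we have $\Psi=0$, $R=D$ and $S=A$. The error identity of ADDA (Dong, Li & Liu, 2018, Section 6) becomes
$$\Phi-H_k=\mathcal S^{2^k}\Phi\,\mathcal R^{2^k},\qquad \mathcal R=(D-\beta)(D+\alpha)^{-1},\qquad \mathcal S=(A-\alpha)(A+\beta)^{-1}.$$
The vector $(1,1)$ is a left and right eigenvector of $D_\pm$ with eigenvalue $\epsilon\pm\mathrm j$. So $\Phi$ consists of four constant $2\times2$ blocks, with entries $\epsilon/(8(\lambda+\mu))$ for $\lambda,\mu\in\{\epsilon\pm\mathrm j\}$.

With $\varphi$ as in Remark 4.4, put $u_\pm=\varphi(\epsilon\pm\mathrm j)$ and $v_\pm=1/\varphi(-\epsilon\pm\mathrm j)$. Each block of the error is a block of $\Phi$ times the $2^k$th power of one of the four products of a $u$ and a $v$. Since $|\lambda+\mu|\le2\sqrt2$,
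$$\|\Phi-H_k\|\ge\tfrac\epsilon{12}\rho_*^{2^k},\qquad \rho_*=\max_\pm|u_\pm|\cdot\max_\pm|v_\pm| .$$
If $\rho_*<1$, the invariance of the cross ratio under $\varphi$ gives
$$\frac1{\epsilon^2}=\frac{|u_+-u_-||v_+-v_-|}{|1-u_+v_+||1-u_-v_-|}\le\frac{4\rho_*}{(1-\rho_*)^2}.$$
Hence $\rho_*\ge1-2\epsilon$, which proves part 1.

For part 2, let the multiplier be $e^{\mathrm j\vartheta}$ with $|\vartheta|\le\pi$. By symmetry assume $\vartheta\ge0$. Condition (1.2) keeps both numbers $e^{\mathrm j\vartheta}(1+\epsilon\pm\mathrm j)$ in the right half-plane. So the rows of the rotated block $D_+$ have $a_i\le1+\epsilon$, $b_i\ge1$ and $q_i=1$. Thus (1.5) forces $t>\epsilon^{-1/2}$.

The eigenvalue $\lambda=e^{\mathrm j\vartheta}(\epsilon+\mathrm j)$ belongs to both rotated matrices $D$ and $A$, and $0<\operatorname{Re}\lambda\le\epsilon$. Therefore
$$\rho_*\ge|f(\lambda)|^2=1-\frac{4t\operatorname{Re}\lambda}{|t+\lambda|^2}\ge1-4\epsilon^{3/2}.$$
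Finally, $\epsilon/12\ge\mathrm{tol}^{3/4}$, so reaching the tolerance requires $\rho_*^{2^k}\le\mathrm{tol}^{1/4}$. Taking logarithms twice gives the step counts. ∎

Theorem 4.3 with $t=c_0\|Q\|$ attains the first of these counts up to an additive constant, with $\|W_k\|\le2$ throughout.

## 6. Conclusions

For NAREs in class $\mathbb H^\omega$ with $Q_\omega\mathbf 1>0$, the dependence of the SDA threshold on the diagonal and the margin is the price of requiring $\|W_k\|\le1$. Any fixed bound larger than $1$ is guaranteed by a constant multiple of the largest off-diagonal row sum, and no smaller order suffices. For small margins and tolerances, this freedom lowers the worst-case number of steps from that forced by (1.5) to the minimum possible for ADDA, up to an additive constant.

All results are for exact arithmetic. The constant $c_0$ produced by the proof is large and has not been evaluated, so Theorem 4.3 gives the correct order rather than a numerical parameter rule. We have not determined whether $\Gamma(\eta)$ is finite for every $\eta>1/c_0$, or whether the order $\sqrt\eta$ in Theorem 5.2 is its true growth.
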